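# Stop All of the JVP or None of It: Stationarity Without Convergence in Eulerian Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2026) prove that four stopgrad flow map objectives have the true flow map as their only stationary point, and that their semi-gradient flows converge to it. They leave open the stopgrad placements originally proposed for Eulerian and Lagrangian self-distillation. We show that their stationarity theorem extends to both, and that their convergence theorem cannot extend to the Eulerian one. That objective backpropagates through the time half of a Jacobian–vector product and detaches the space half. We prove that any such imbalance, however small, destroys convergence for every regular data distribution and time sampler. In function space, generic smooth initializations have no training trajectory at all. For every kernel of finite Sobolev order, including Matérn kernels and wide ReLU random features, the loss outgrows a stretched exponential. For finitely many random Fourier features at a high enough frequency scale, it grows exponentially. For realizable kernel distillation with uniformly sampled times, balance is necessary and sufficient for convergence.

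## 1 Introduction

Eulerian methods train a flow map $F(t,u,x)$ by driving the residual $\partial_tF+(\partial_xF)v$ to zero. This residual is a single Jacobian–vector product (JVP), and methods differ in how much of it they differentiate. MeanFlow [7] and the *slim* Eulerian self-distillation (ESD) of Shen et al. [16] detach both derivatives of the network. The original ESD objective of Boffi et al. [5] detaches only the spatial one.

Shen et al. analyze objectives in which the model occurs once outside the stopgrad. They prove uniqueness of the stationary point and, given an exact teacher velocity, exponential convergence in function space. The original placements for ESD and for Lagrangian self-distillation (LSD) lie outside this template, and their stationary points are listed there as unknown. We determine how much of the theory survives for these objectives.

★ **Stationarity extends** (§3). The original ESD and LSD objectives both have the true flow map as their unique stationary point.

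★ **Convergence in function space does not extend** (§4.1). If the two halves of the JVP receive different gradient weights, the semi-gradient flow has no solution from generic smooth initializations. This covers original ESD, as well as placements arbitrarily close to slim ESD.

★ **Kernel smoothing does not repair it** (§4.2). Our main result proves divergence for *every* kernel of finite Sobolev order, *every* regular data distribution and *every* regular time sampler. It holds in continuous time and at every constant step size.

★ **Finite models fail too** (§4.3). Random Fourier features diverge exponentially. When the model is its own teacher, almost no initialization converges to the true flow map.

## 2 Stopgrad Placements for the Eulerian Residual

**Flow maps.** Let $\mathbf x_t\in\mathbb R^d$ be a stochastic interpolant with density $p_t$ and velocity $v(t,x)=\mathbb E[\dot{\mathbf x}_t\mid \mathbf x_t=x]$, so that $\partial_tp+\operatorname{div}(pv)=0$. Write
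$$z=(t,u,x),\qquad q=u-t,\qquad D=d+2,\qquad \Omega=\{0<t<u<1\}\times\mathbb R^d .$$
A model is a map $F=x+qf$, and $F^*=x+qf^*$ is the flow map of $v$. We set $f_\Delta(t,x)=f(t,t,x)$.

The distillation term is averaged over $\mu=\rho\,dz$, where $\rho=w(t,u)p_t(x)$. The flow matching term $\mathcal L_{\rm FM}=\frac12\mathbb E_\nu\|f_\Delta-\dot{\mathbf x}_t\|^2$ is averaged over $\nu=w_\Delta(t)p_t(x)\,dt\,dx$. Fixed loss weights are absorbed into $w$ and $w_\Delta$.

**Standing conditions.**

1. The functions $p>0$ and $v\not\equiv0$ are smooth on $[0,1]\times\mathbb R^d$. Uniformly in $t$, the density and its derivatives decay faster than any power of $|x|$, the velocity and its derivatives grow at most polynomially, $v$ is Lipschitz in $x$, and $\mathbb E\|\dot{\mathbf x}_t\|^2$ is bounded.
2. The weight $w$ is smooth and positive on the open time triangle and $C^1$ on its closure. The weight $w_\Delta$ is bounded and positive on $(0,1)$.

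Condition 1 holds for the linear interpolant between a Gaussian base and any Gaussian-smoothed bounded data distribution. Condition 2 includes uniform and logit-normal sampling.

Let $\mathrm{SG}_\alpha\{y\}=\alpha y+(1-\alpha)\mathrm{SG}\{y\}$. This operation preserves the value of $y$ and multiplies its gradient by $\alpha$. As in [16], first variations perturb only the occurrences of $f$ outside $\mathrm{SG}$.

> **Definition 1 (Placement).** For $\alpha,\beta\in[0,1]$, let
> $$\mathcal L_{\alpha,\beta}[f]=\tfrac12\,\mathbb E_\mu\big\|-f+\mathrm{SG}\{b\}+q\,\mathrm{SG}_\alpha\{\partial_tf\}+q\,\mathrm{SG}_\beta\{\partial_xf\}\,\mathrm{SG}\{b\}\big\|^2+\mathcal L_{\rm FM}[f].$$
> The teacher is $b=v$ (*distillation*) or $b=f_\Delta$ (*self-distillation*). The placement is *balanced* if $\alpha=\beta$.

Slim ESD is $(0,0)$ and original ESD is $(1,0)$. With $b=v$, the placement $(1,1)$ uses the full gradient of the Eulerian distillation loss [4]. The convergence theorem of [16] assumes perfect pretraining, which there has the effect of setting $b=v$.

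All placements share the residual $R[f]=\partial_tF+(\partial_xF)b$. They also share the loss value, which is a constant plus $\frac12\mathcal E[f]$, where
$$\mathcal E[f]=\|R[f]\|_\mu^2+\|f_\Delta-v\|_\nu^2 .$$

**The first variation.** Take $b=v$. Define two vector fields on $\Omega$ and two operators:
$$X=(1,0,v),\quad Y=(\alpha,0,\beta v),\qquad E=qX\cdot\nabla_z-1,\quad M=qY\cdot\nabla_z-1 .$$
Then $R[f]=E(f-f^*)$, and
$$\delta\mathcal L_{\alpha,\beta}[f;k]=a(f-f^*,k),\qquad a(h,k):=\langle Eh,Mk\rangle_\mu+\langle h_\Delta,k_\Delta\rangle_\nu. \tag{1}$$

On an error with a high frequency $\zeta\in\mathbb R^D$, the leading part of $a$ has the sign of
$$\sigma(z,\zeta)=q^2\,(X\cdot\zeta)(Y\cdot\zeta).$$
For a balanced placement, $\sigma\ge0$. Otherwise $X$ and $Y$ are linearly independent wherever $v\ne0$. We can then fix $z_0\in\Omega$ and $\zeta_0$ with
$$X(z_0)\cdot\zeta_0=1,\qquad Y(z_0)\cdot\zeta_0=-1,\qquad\text{so that}\quad\sigma(z_0,\zeta_0)<0. \tag{2}$$

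**A one-parameter example.** Interpolate linearly between independent $\mathcal N(0,1)$ and $\mathcal N(c,1)$ variables, with $w=2$ and $w_\Delta=1$. Train $f^*+\theta h$ with placement $(1,0)$ and teacher $v$, where $h=y-cq/4$ and $y=x-ct$. Here $y$ is centered with variance $V_t=1-2t+2t^2$, and
$$Mh=-y-\tfrac{cq}2,\qquad Eh=-y+\tfrac{q(2t-1)}{V_t}\,y+\tfrac{cq}2 .$$
Integration gives $\dot\theta=(c^2/24-3/2)\,\theta$, so training diverges when $c>6$. Section 4 removes the need to choose the data or the feature.

## 3 Stationary Points of the Original Placements

Following [16], we consider $f\in C^1(\bar\Omega)$ and test against $C^1$ perturbations with compact support in $\{0<t\le u<1\}\times\mathbb R^d$. The original LSD objective is
$$\tfrac12\mathbb E_\mu\|\partial_uF-\mathrm{SG}\{f(u,u,F)\}\|^2+\mathcal L_{\rm FM}.$$

> **Theorem 1 (Stationarity).** The true flow map is the unique stationary point of $\mathcal L_{1,0}$, with either teacher, and of the original LSD objective.

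The proof is in §A. In both objectives the part outside the stopgrad is an exact time derivative. Stationarity makes the weighted residual constant in that time variable, and the diagonal determines the constant.

## 4 Divergence of Unbalanced Placements

### 4.1 Function space

By (1), the error $e=f-f^*$ under the $L^2(\mu)$ semi-gradient flow of [16] must satisfy
$$\partial_\tau e=-Ae\quad\text{in }\Omega,\qquad Ae=\rho^{-1}M^\top(\rho\,Ee). \tag{3}$$
Here $\top$ denotes the formal adjoint for Lebesgue measure. The principal symbol of $A$ is $\sigma$, so (3) behaves like a backward heat equation near $(z_0,\zeta_0)$.

> **Theorem 2 (No training trajectory).** Let $\alpha\neq\beta$. There is an open cube $U\Subset\Omega$ with the following property. In the Fréchet space of smooth initial errors supported in $\bar U$, only a meagre set admits a weak solution of (3) in $L^1((0,\delta)\times U)$ for some $\delta>0$.

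The proof is in §B. The bad initializations are exact near the diagonal and come arbitrarily close to $f^*$ in $C^\infty$. No boundary condition is imposed, so no choice of one can help.

### 4.2 Kernel models

Theorem 2 could be an artifact of the $L^2$ geometry, since real models damp high frequencies. We therefore train $f=\bar f+h$, with $h$ in a reproducing kernel Hilbert space $\mathcal H$ of functions $\bar\Omega\to\mathbb R^d$. The offset $\bar f$ is any $C^1$ function that grows at most polynomially, together with its first derivatives.

Cover $\Omega$ by the cells $\Omega_j=\{0<t<u<1\}\times(j+(-1,1)^d)$, for $j\in\mathbb Z^d$.

> **Definition 2 (Order).** The space $\mathcal H$ has *order* $s>D/2+1$ if:
>
> (i) $\|h\|_{H^s(\Omega_j)}\le C(1+|j|)^C\|h\|_{\mathcal H}$ for all $h$ and $j$;
>
> (ii) for each open $U\Subset\Omega$, every $h\in C_c^\infty(U)$ lies in $\mathcal H$ and satisfies $\|h\|_{\mathcal H}\le C_U\|h\|_{H^s}$.

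The definition requires no translation invariance and is unaffected by passing to an equivalent norm. It includes:

- **Matérn kernels** of smoothness greater than one, at any length scale. Their spaces are Sobolev spaces.
- **An infinitely wide ReLU layer** with Gaussian weights and biases and a trained readout, for which $s=(D+3)/2$. With $\tilde z=(z,1)$, its functions are $|\tilde z|\,g(\tilde z/|\tilde z|)$, where $g$ is a linear function plus an even $H^s$ function on the sphere [1]. This gives (i), and even extension from the upper hemisphere gives (ii).

The semi-gradient flow in $\mathcal H$ is
$$\dot h_\tau=-Th_\tau+g_0,\qquad \langle Th,k\rangle_{\mathcal H}=a(h,k), \tag{4}$$
with a fixed $g_0\in\mathcal H$. The operator $T$ is compact (§C.1), so (4) has a solution for all time.

> **Theorem 3 (Divergence for every kernel of finite order).** Let $\alpha\ne\beta$ and $b=v$, let $\mathcal H$ have order $s$, and let
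> $$0<\gamma<\gamma_0:=\frac{D}{(2s-1)(4s+D-4)} .$$
>
> **(a) Flow.** For all $h_0$ outside a meagre affine subspace of $\mathcal H$,
> $$\limsup_{\tau\to\infty}\,e^{-\tau^\gamma}\mathcal E[f_\tau]=\infty .$$
> The outputs diverge as well: for any fixed $L$, one may replace $\mathcal E[f_\tau]$ by $\int_\Omega(1+|x|)^{-L}|h_\tau|^2dz$.
>
> **(b) Discrete steps.** The statement about $\mathcal E$ holds for semi-gradient descent with any constant step size, with $\tau$ counting steps. It also holds for the expectation of $\mathcal E$ under independent minibatches.
>
> **(c) Typical kernels.** For an open dense set of equivalent inner products on $\mathcal H$, the flow makes $\mathcal E[f_\tau]$ grow exponentially from all $h_0$ outside a closed proper affine subspace.

The theorem does not assume that the model contains $f^*$.

The proof is in §C. The symmetric part of $T$ has many negative eigenvalues, and its antisymmetric part has lower differential order. This does not by itself give $T$ an unstable eigenvalue: even a rank-one perturbation can remove every nonzero eigenvalue of a compact self-adjoint operator [3]. We instead find a vector on which many consecutive powers of the resolvent do not see the large part of the perturbation.

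A standard energy estimate shows that the condition $\alpha\neq\beta$ is sharp.

> **Proposition 1 (Balanced placements).** Let $\alpha=\beta$ and $b=v$, let $w$ be constant, let $\mathcal H$ have order $s$, and suppose $f^*-\bar f\in\mathcal H$. Then $\|f_\tau-f^*\|_\mu\to0$ and $\mathcal E[f_\tau]\to0$ from every initialization.

In this setting, **the loss converges to zero from every initialization if and only if $\alpha=\beta$.**

### 4.3 Finite width and self-distillation

Draw $\zeta_1,\zeta_2,\dots$ independently from $\mathcal N(0,I_D)$. The random Fourier feature model [15] with frequency scale $\lambda$ is
$$f_\theta(z)=\bar f(z)+\frac1{\sqrt m}\sum_{j=1}^m\big(\theta_j\cos(\lambda\zeta_j\cdot z)+\theta_j'\sin(\lambda\zeta_j\cdot z)\big).$$
We train its parameters $\theta\in\mathbb R^{2md}$ by Euclidean semi-gradient flow.

> **Theorem 4 (Finite width).** Let $\alpha\neq\beta$. For every sufficiently large $\lambda$, almost surely the following hold for all sufficiently large $m$.
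>
> **(a) Distillation.** For all $\theta_0$ outside a proper affine subspace, both $\mathcal E[f_{\theta_\tau}]$ and $\|f_{\theta_\tau}-f^*\|_\mu$ grow exponentially.
>
> **(b) Self-distillation.** Let $\bar f=f^*$, so that $\theta=0$ represents the true flow map. Then $\theta=0$ is a linearly unstable stationary point, and the initializations that converge to it have Lebesgue measure zero.

The proof is in §D. It uses a trace inequality to find an unstable eigenvalue.

## 5 Related work

**Flow map objectives.** The closest work is Shen et al. [16], whose formalism we use. Nath et al. [14] concurrently proved functional convergence for the fully detached objectives and added $L^2$ rates. They also construct initializations from which finite steps diverge in function space, although the corresponding flow converges. Our divergence is already present in continuous time and survives kernel smoothing.

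Goldstein et al. [9] note the lack of theory for the placements of [5]. Kim et al. [11] compare detaching the spatial derivative with detaching the whole derivative. They observe that both admit the desired fixed point, and choose the latter for its smaller gradient norms and lower cost. We know of no earlier divergence theorem for the former.

**Semi-gradients.** The classical counterexamples for temporal-difference learning [2, 18] design the features, the chain or the sampling law. In Theorem 3, the data, sampler and kernel are all arbitrary within the stated classes. Proposition 1 adapts the on-policy energy argument of [18] and parallels the $L^2$ bound of [14]. We include it only to show sharpness.

**Techniques.** Theorem 2 uses the oscillatory test function method of Lax and Mizohata [12]. Comparisons between the real and imaginary parts of compact operators go back to Gohberg, Krein and Matsaev [8]. Lemma 4 is a Schur-form estimate of the kind used by Kahan [10].

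## 6 Discussion

A unique stationary point at the true flow map does not justify a stopgrad placement. Original ESD has one and still diverges, because it splits a directional derivative into two differently weighted parts. The Lagrangian residual contains a single derivative, so this mechanism cannot arise there.

The result agrees with the ESD instability reported in [5]. It also agrees with the one-step CIFAR-10 FIDs in [16]: 34.3 without stopgrad, 122.0 for the original placement, and 25.4 for the slim one. We do not claim that it fully explains those experiments. In the ImageNet runs of [16], ESD without stopgrad is the worst of the three.

**Limitations.** Our parametric models have fixed features, and we do not analyze Adam or residual-dependent loss weights. Theorem 3(a) gives growth along a sequence of times, with an exponent we have not optimized. Among analytic kernels we treat only high-frequency Gaussian Fourier features. For self-distillation we prove failure to converge to $f^*$, not unbounded growth. We do not address convergence of original LSD.

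## References

1. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
2. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
3. A. Baranov, D. Yakubovich. One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum. arXiv:1304.5800.
4. N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507.
5. N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model. arXiv:2505.18825.
6. D. Edmunds, H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.
7. Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. arXiv:2505.13447.
8. I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
9. M. Goldstein, A. Uppal, R. Singhal, A. Puli, R. Ranganath. Flow map learning via nongradient vector flow. arXiv:2607.26398.
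10. W. Kahan. Spectra of nearly Hermitian matrices. *Proc. AMS*, 1975.
11. Y. Kim, D. Kim, W. Kim, J. Park. Stabilizing consistency training. arXiv:2601.22679.
12. P. Lax. Asymptotic solutions of oscillatory initial value problems. *Duke Math. J.*, 1957. S. Mizohata. Some remarks on the Cauchy problem. *J. Math. Kyoto Univ.*, 1961.
13. C. McCarthy. $c_p$. *Israel J. Math.*, 1967.
14. I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674.
15. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
16. M. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
17. M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
18. J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

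## A Proof of Theorem 1 (Stationarity)

For either teacher,
$$\delta\mathcal L_{1,0}[f;k]=\int_\Omega\rho R\cdot\partial_t(qk)\,dz+\langle f_\Delta-v,k_\Delta\rangle_\nu .$$
Both terms vanish at $f^*$. Conversely, let $f$ be stationary.

*Step 1 (interior).* As $k$ ranges over $C^1_c(\Omega)$, so does $qk$, and $k_\Delta=0$. Hence $\partial_t(\rho R)=0$ in distributions. Since $\rho R$ is continuous on $\bar\Omega$, it is independent of $t\in[0,u]$.

*Step 2 (diagonal).* For every admissible $k$, the function $qk$ vanishes at $t=0$ and at $t=u$. By Step 1, the first integral is therefore zero. The restrictions $k_\Delta$ include all of $C_c^1((0,1)\times\mathbb R^d)$, so $f_\Delta=v$.

*Step 3 (conclusion).* On the diagonal, $R=b-f_\Delta=0$. Step 1 now gives $\rho R\equiv0$, so $\partial_tF+(\partial_xF)v=0$. Thus $F(\cdot,u,\cdot)$ is constant along trajectories of $v$. Since $F(u,u,x)=x$, we get $F=F^*$.

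For LSD, use $R=\partial_uF-f(u,u,F)$ and replace $\partial_t(qk)$ by $\partial_u(qk)$. The function $qk$ vanishes at $u=t$ and $u=1$, and $R$ vanishes on the diagonal. The same three steps give $\partial_uF=v(u,F)$. Uniqueness for this ODE gives $F=F^*$. ∎

## B Proof of Theorem 2 (No training trajectory)

By (2), choose a cube $U\Subset\Omega$ on which $\sigma_0:=\sigma(\cdot,\zeta_0)\le-c<0$. The operator $A$ acts on each coordinate separately, so we work with the first coordinate. A weak solution satisfies
$$\int e_0\,\psi(0,\cdot)\,dz+\iint e\,(\partial_\tau\psi-A^\top\psi)\,dz\,d\tau=0\qquad\text{for all }\psi\in C_c^\infty([0,\delta)\times U). \tag{5}$$

*Step 1 (decaying test functions).* The principal symbol of $A^\top$ is also $\sigma$. Hence
$$A^\top(e^{i\lambda\zeta_0\cdot z}\phi)=e^{i\lambda\zeta_0\cdot z}(\lambda^2\sigma_0+\lambda L_1+L_2)\phi,$$
where $L_1,L_2$ are differential operators with smooth coefficients independent of $\lambda$.

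Fix a real nonzero $\chi\in C_c^\infty(U)$. Set $\phi_{-1}=0$ and $\phi_0(r,z)=e^{r\sigma_0(z)}\chi(z)$. For $j\geq1$, solve
$$(\partial_r-\sigma_0)\phi_j=L_1\phi_{j-1}+L_2\phi_{j-2},\qquad\phi_j(0,\cdot)=0 .$$
By induction, $\phi_j$ is $e^{r\sigma_0}$ times a polynomial in $r$ whose coefficients are smooth and supported in $\operatorname{supp}\chi$. So $\phi_j$ and each of its derivatives are $O(e^{-cr/2})$. The function
$$\psi=e^{i\lambda\zeta_0\cdot z}\sum_{j=0}^N\lambda^{-j}\phi_j(\lambda^2\tau,z)$$
therefore satisfies $\partial_\tau\psi-A^\top\psi=O(\lambda^{1-N})$ uniformly.

Multiply $\psi$ by a time cutoff that equals one on $[0,\delta/2]$ and is supported in $[0,\delta)$. This adds an error that is exponentially small in $\lambda^2$. Then (5) gives, for all $N$ and all $\lambda\ge1$,
$$|\ell_\lambda(e_0)|\le C_{N,\delta}\,\lambda^{1-N}\|e\|_{L^1},\qquad \ell_\lambda(e_0):=\int e_0\,\chi\, e^{i\lambda\zeta_0\cdot z}dz .$$

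*Step 2 (category).* Every solvable $e_0$ therefore belongs to one of the sets
$$Z_n=\{e_0:\ |\ell_\lambda(e_0)|\le n\,C_{N,1/n}\,\lambda^{1-N}\text{ for all }N\text{ and }\lambda\ge1\}.$$
Each $Z_n$ is closed, convex and symmetric. If it had an interior point, it would contain a neighborhood of zero. There would then be a single $n'$ such that, for all $e_0$ and $N$,
$$|\ell_\lambda(e_0)|\le C_N\lambda^{1-N}\|e_0\|_{C^{n'}} .$$
Take $e_0=\chi\cos(\lambda\zeta_0\cdot z)$ and $N=n'+2$. As $\lambda\to\infty$, the left side tends to $\frac12\int\chi^2>0$ and the right side tends to zero. So every $Z_n$ is nowhere dense. ∎

## C Proofs for kernel models

### C.1 Two spectral estimates

We use three standard facts about singular values $s_n$.

- For a bounded Lipschitz domain $O\subset\mathbb R^{D'}$ and $r>0$, the embedding $H^r(O)\to L^2(O)$ has $s_n=O(n^{-r/D'})$ [6].
- For compact operators, $s_{2n-1}(K_1K_2)\le s_n(K_1)\,s_n(K_2)$.
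- For $0<r\le1$, the quantity $\sum_ns_n(K)^r$ is subadditive in $K$ [13].

The maps $E,M:\mathcal H\to L^2(\mu)$ and $h\mapsto h_\Delta\in L^2(\nu)$ are compact. Indeed, their restrictions to each cell are compact, and the norms of these restrictions are summable by Definition 2(i) and the decay of $p$. Hence $T$ is compact, and (1) gives
$$\|\dot h_\tau\|_{\mathcal H}\le C\,\mathcal E[f_\tau]^{1/2}. \tag{6}$$

Write $T=S+B$, with $S$ symmetric and $B$ antisymmetric. Put $\kappa=D/(2s-2)$, which is less than one.

> **Lemma 1 (Many negative directions).** If $\alpha\ne\beta$, then for all small $r>0$ the operator $S$ has at least $cr^{-\kappa}$ eigenvalues in $(-\infty,-r]$.

*Proof.* Let $G=\rho q^2XY^\top$. For a scalar function $h$ times a fixed unit vector, the leading part of $a(h,h)$ is $\int\nabla h^\top G\,\nabla h$.

Take $\phi(y)=\chi(y)\cos(K\zeta_0\cdot y)$, with $0\ne\chi\in C_c^\infty((0,1)^D)$. By (2), we can fix $K$ so large that $\int\nabla\phi^\top G(z_0)\nabla\phi=-2c_0<0$. Choose a cube $U\Subset\Omega$ around $z_0$ on which $\|G-G(z_0)\|\int|\nabla\phi|^2\le c_0$.

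Divide $U$ into $\ell^D$ equal cubes, and place a rescaled copy $\phi_i$ of $\phi$ in each, normalized in $L^2$. These functions have disjoint supports and vanish near the diagonal. For $h=\sum_i\xi_i\phi_i$ and every integer $n\ge0$, we get
$$a(h,h)\le(-c\ell^2+C\ell)|\xi|^2,\qquad\|h\|_{H^n}\le C_n\ell^n|\xi| .$$
Interpolation and Definition 2(ii) give $\|h\|_{\mathcal H}\le C\ell^s|\xi|$.

For large $\ell$, it follows that $\langle Sh,h\rangle_{\mathcal H}\le-c\ell^{2-2s}\|h\|_{\mathcal H}^2$ on a space of dimension $\ell^D$. The min–max principle gives the claim. ∎

> **Lemma 2 (Few large antisymmetric directions).** For every $\kappa'\in(D/(2s-1),\kappa)$, at most $Cr^{-\kappa'}$ singular values of $B$ exceed $r$.

*Proof.* We have $2\langle Bh,k\rangle_{\mathcal H}=a(h,k)-a(k,h)$. The flow matching term and the term without derivatives cancel. The terms with two derivatives sum to
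$$(\beta-\alpha)\sum_i\int_\Omega\rho q^2v_i\,\big(\partial_th\cdot\partial_{x_i}k-\partial_tk\cdot\partial_{x_i}h\big).$$
The bracket equals $\partial_{x_i}(k\cdot\partial_th)-\partial_t(k\cdot\partial_{x_i}h)$. We integrate by parts, which is justified by $s>2$ and the decay of $p$. The diagonal contributes nothing because $q=0$ there.

Thus $\langle Bh,k\rangle_{\mathcal H}$ is a finite sum of terms
$$\int_\Omega g\,k\cdot\partial h,\qquad\int_\Omega g\,h\cdot\partial k,\qquad\int_{\{t=0\}}g\,k\cdot\partial h,$$
where $\partial$ is a first derivative and each coefficient $g$ is bounded and decays faster than any power of $|x|$.

Split each integral according to $x\in j+[0,1)^d$. Write $C_j$ for constants that decay faster than any power of $|j|$.

- In an interior term, the two factors lie in $H^s$ and $H^{s-1}$ in dimension $D$. The corresponding operator on $\mathcal H$ has $s_n\le C_jn^{-(2s-1)/D}$.
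- In a boundary term, the traces lie in $H^{s-1/2}$ and $H^{s-3/2}$ in dimension $D-1$. This gives $s_n\le C_jn^{-(2s-2)/(D-1)}$, which is at least as strong because $2s\ge D+1$.

Subadditivity yields $\sum_ns_n(B)^{\kappa'}<\infty$, and the claim follows. ∎

### C.2 Growth without eigenvalues

> **Lemma 3.** Let $T=S+B$ on a Hilbert space, with $S$ compact and self-adjoint and $B$ compact. Suppose the conclusions of Lemmas 1 and 2 hold for some $0<\kappa'<\kappa$. If $0<\gamma<(\kappa-\kappa')/(2+\kappa)$, then
> $$\sup_{\tau\ge0}\,e^{-\tau^\gamma}\|e^{-\tau T}\|=\infty .$$

*Proof.* The condition on $\gamma$ lets us choose $\varepsilon$ with
$$\frac\gamma{1-\gamma}<\varepsilon<\frac{\kappa-\kappa'}{2+\kappa'} .$$

*Step 1 (a crowded spectral window).* Along some sequence $r\to0$, the interval $[-2r,-r]$ contains at least $c'r^{-\kappa}$ eigenvalues of $S$. Otherwise these counts would be $o(r^{-\kappa})$, and summing over dyadic intervals would contradict the hypothesis on $S$.

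For such an $r$, put $J=\lceil r^{-\varepsilon}\rceil$ and divide the interval into $8J$ equal pieces. One piece contains at least $c'r^{-\kappa}/(8J)$ eigenvalues. Let $-r_0$ be its center, and let $W$ be the span of the corresponding eigenvectors.

Let $S'$ equal $-r_0$ on $W$ and $S$ on $W^\perp$. Let $B_0$ retain the singular values of $B$ that exceed $r/(16J)$. Then
$$T=S'+K+B_0,\qquad\|K\|\le\frac r{8J},\qquad\operatorname{rank}B_0\le C(J/r)^{\kappa'}. \tag{7}$$
Since $J^{2+\kappa'}=o(r^{\kappa'-\kappa})$, for small $r$ we have
$$J\operatorname{rank}B_0<\dim W. \tag{8}$$

*Step 2 (resolvent powers without $B_0$).* Complexify the space and put $\omega=r_0+ir/2$. The operator $Q_0=(\omega+S')^{-1}$ has norm $2/r$ and equals $2/(ir)$ on $W$. By a Neumann series, $Q_1=(\omega+S'+K)^{-1}$ exists and satisfies $\|Q_1-Q_0\|\le(2/r)/(3J)$. Hence
$$\|Q_1^J-Q_0^J\|\le(2/r)^J\Big[\big(1+\tfrac1{3J}\big)^J-1\Big]\le\tfrac12(2/r)^J .$$
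Every unit vector $\phi\in W$ therefore satisfies $\|Q_1^J\phi\|\ge\frac12(2/r)^J$.

*Step 3 (avoiding $B_0$).* Suppose, for a contradiction, that $\|e^{-\tau T}\|\le Ce^{\tau^\gamma}$. Since $\gamma<1$ and $\operatorname{Re}\omega>0$, the resolvent $Q=(\omega+T)^{-1}$ exists, and
$$Q^J=\int_0^\infty\frac{\tau^{J-1}}{(J-1)!}\,e^{-\omega\tau}e^{-\tau T}\,d\tau. \tag{9}$$
We have $Q-Q_1=-QB_0Q_1$. Telescoping shows that $Q^J-Q_1^J$ has rank at most $J\operatorname{rank}B_0$. By (8), it annihilates some unit vector of $W$. Step 2 then gives
$$\|Q^J\|\ge\tfrac12(2/r)^J .$$

*Step 4 (contradiction).* Insert $\tau^\gamma\le r\tau/4+Cr^{-\gamma/(1-\gamma)}$ and $r_0\ge r$ into (9). This gives
$$\|Q^J\|\le C\exp\big(Cr^{-\gamma/(1-\gamma)}\big)\Big(\frac4{3r}\Big)^J .$$
Together, the two bounds imply $(3/2)^J\le C\exp(Cr^{-\gamma/(1-\gamma)})$. This fails as $r\to0$, because $J\ge r^{-\varepsilon}$ and $\varepsilon>\gamma/(1-\gamma)$. ∎

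### C.3 Proof of Theorem 3

Fix $\gamma<\gamma'<\gamma_0$. As $\kappa'\downarrow D/(2s-1)$, the ratio $(\kappa-\kappa')/(2+\kappa)$ tends to $\gamma_0$. Lemmas 1–3 and the uniform boundedness principle therefore show that
$$\mathcal Z=\{\phi\in\mathcal H:\ \|e^{-\tau T}\phi\|_{\mathcal H}=O(e^{\tau^{\gamma'}})\}$$
is a meagre linear subspace.

**(a)** If $\mathcal E[f_\tau]=O(e^{\tau^\gamma})$, then (6) gives $\|h_\tau\|_{\mathcal H}=O(e^{\tau^\gamma})$. Two solutions of (4) differ by $e^{-\tau T}$ applied to their initial difference. All initializations with this bound therefore lie in one translate of $\mathcal Z$.

For the outputs, let $N(h)^2=\int_\Omega(1+|x|)^{-L}|h|^2dz$. By (1) and the trace theorem, $\|Th\|_{\mathcal H}\le\sum_jC_j\|h\|_{H^1(\Omega_j)}$ with rapidly decaying $C_j$. Interpolating between $L^2$ and $H^s$ on each cell gives
$$\|Th\|_{\mathcal H}\le C\,N(h)^{1-1/s}\|h\|_{\mathcal H}^{1/s}.$$
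So $y=1+\|h_\tau\|_{\mathcal H}$ satisfies $\frac d{d\tau}y^{1-1/s}\le C(1+N(h_\tau))^{1-1/s}$ almost everywhere. If $N(h_\tau)^2=O(e^{\tau^\gamma})$, integration again gives $\|h_\tau\|_{\mathcal H}=O(e^{\tau^\gamma})$, and we conclude as before.

**(b)** Let the step size be $\eta$. Suppose two runs both have $\mathcal E=O(e^{n^\gamma})$ at step $n$. By the discrete form of (6), their initial difference $\phi$ satisfies $\|(I-\eta T)^n\phi\|_{\mathcal H}=O(e^{n^\gamma})$.

Let $\mathbf n$ be Poisson with mean $\bar n=\tau/\eta\ge1$. Then
$$e^{-\tau T}\phi=\mathbb E\,(I-\eta T)^{\mathbf n}\phi .$$
The inequality $\mathbf n^\gamma\le\bar n^\gamma+\bar n^{\gamma-1}\mathbf n$ gives $\mathbb E\,e^{\mathbf n^\gamma}\le e^{3\bar n^\gamma}$. Hence $\phi\in\mathcal Z$.

Minibatch updates are unbiased and affine in $h$, so their mean follows the deterministic recursion. Since $\mathcal E$ is convex, Jensen's inequality transfers the lower bound to its expectation.

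**(c)** Equivalent inner products have the form $\langle\Gamma\cdot,\cdot\rangle_{\mathcal H}$, with $\Gamma$ symmetric, positive and invertible. We give them the operator norm topology. Each has order $s$ and replaces $T$ by $\Gamma^{-1}T$. Nonzero eigenvalues of compact operators persist under small perturbations. So the set of $\Gamma$ for which $\Gamma^{-1}T$ has an eigenvalue with negative real part is open.

For density, it suffices to approximate $\Gamma=I$, since $\mathcal H$ is an arbitrary space of order $s$. By (7) and (8), there is a real unit vector $\phi\in W\cap\ker B_0$. The vector $y=-T\phi/r_0-\phi$ has norm at most $1/(8J)$. Set
$$\Gamma=I+y\otimes\phi+\phi\otimes y-\langle y,\phi\rangle_{\mathcal H}\,\phi\otimes\phi .$$
Then $\Gamma\phi=-T\phi/r_0$, so $\Gamma^{-1}T\phi=-r_0\phi$. Also $\|\Gamma-I\|\le3/(8J)\to0$.

Finally, suppose the operator $T$ in (4) has an eigenvalue $\omega$ with $\operatorname{Re}\omega<0$. Choose a nonzero complex continuous linear functional $\ell$ with $\ell T=\omega\ell$. Then
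$$\ell(\dot h_\tau)=e^{-\omega\tau}\big(\ell(g_0)-\omega\,\ell(h_0)\big). \tag{10}$$
The bracket is nonzero outside a closed proper affine subspace. By (6), the loss then grows exponentially. ∎

### C.4 Proof of Proposition 1

For constant $w$, the continuity equation gives $\operatorname{div}_z(\rho qX)=-\rho$. Integrating by parts, for $e\in\mathcal H$,
$$-\langle Ee,e\rangle_\mu=\tfrac12\|e\|_\mu^2+\tfrac12\int_{\{t=0\}}\rho q|e|^2\ \ge\ \tfrac12\|e\|_\mu^2 .$$
In particular, $\|Ee\|_\mu\ge\frac12\|e\|_\mu$. When $\alpha=\beta$ we have $M=\alpha E-(1-\alpha)I$, and so $a(e,e)\ge\frac14\|e\|_\mu^2$.

The error $e_\tau=f_\tau-f^*$ therefore satisfies $\frac d{d\tau}\|e_\tau\|_{\mathcal H}^2\le-\frac12\|e_\tau\|_\mu^2$. Hence $e_\tau$ is bounded in $\mathcal H$, and $\|e_\tau\|_\mu^2$ is integrable with bounded derivative. It follows that $\|e_\tau\|_\mu\to0$.

Every weak limit point of $e_\tau$ in $\mathcal H$ is then zero. Compactness of $e\mapsto(Ee,e_\Delta)$ gives $\mathcal E[f_\tau]\to0$. ∎

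## D Proof of Theorem 4 (Finite width)

> **Lemma 4 (Trace test).** If all eigenvalues of a complex matrix $T$ have nonnegative real part, then every positive semidefinite $P$ satisfies
> $$\operatorname{Re}\operatorname{tr}(TP)\ge-\tfrac12\|T-T^*\|_F\|P\|_F .$$

*Proof.* In a Schur basis, $T=\Lambda+V$, with $\Lambda$ diagonal and $V$ strictly upper triangular. We have $\operatorname{Re}\operatorname{tr}(\Lambda P)\ge0$ and $\operatorname{Re}\operatorname{tr}(VP)=\frac12\operatorname{tr}((V+V^*)P)$. Moreover, $\|V+V^*\|_F=\|V-V^*\|_F\le\|T-T^*\|_F$. Apply Cauchy–Schwarz. ∎

*Step 1 (the Jacobian).* In case (a) the dynamics are affine. Their linear part is $-T_m$, where $T_m$ is the matrix of the form $a$ on the features.

In case (b) the vector field is polynomial in $\theta$, and both residuals vanish at $\theta=0$. Its Jacobian there is $-T_m$, where $T_m$ is now the matrix of
$$a(h,k)+\langle(\partial_xF^*)h_\Delta,Mk\rangle_\mu .$$
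The factor $\partial_xF^*$ is bounded because $v$ is Lipschitz.

Extend these forms sesquilinearly. A unitary change of parameters replaces the features by $(2m)^{-1/2}e^{i\lambda\zeta\cdot z}$, with $\zeta\in\{\pm\zeta_j\}$. Then $T_m$ has $d\times d$ blocks $(2m)^{-1}\mathsf T(\zeta',\zeta)$, where the kernel $\mathsf T$ is continuous, has polynomial growth, and does not depend on $m$.

Let $G=1_\Omega\,\rho q^2XY^\top$ and $\hat g(\eta)=\int g(z)e^{-i\eta\cdot z}dz$. The part of $\mathsf T$ with two derivatives is
$$\mathsf T_2(\zeta',\zeta)=\lambda^2\,\zeta^\top\hat G\big(\lambda(\zeta'-\zeta)\big)\,\zeta'\;I_d .$$

*Step 2 (large $\lambda$).* Let $\mathcal N$ be the standard Gaussian density on $\mathbb R^D$. Norms and inner products of kernels are taken in $L^2(\mathcal N\otimes\mathcal N)$, with the Frobenius product on blocks.

For $g_1,g_2\in L^2(\mathbb R^D)$ and continuous $\Phi$ of polynomial growth,
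$$\lambda^D\iint\Phi(\zeta',\zeta)\,\big(\hat g_1\overline{\hat g_2}\big)\big(\lambda(\zeta'-\zeta)\big)\,\mathcal N(\zeta')\mathcal N(\zeta)\,d\zeta'd\zeta\ \longrightarrow\ (2\pi)^D\int g_1\bar g_2\,dz\int\Phi(\zeta,\zeta)\,\mathcal N(\zeta)^2d\zeta. \tag{11}$$
To see this, substitute $\zeta'=\zeta+\eta/\lambda$, then use dominated convergence and Plancherel's theorem.

The remainder $\mathsf T-\mathsf T_2$ contains two kinds of terms.

- The $\mu$-terms are at most $\lambda$ times a polynomial in $(\zeta',\zeta)$ times $\hat g(\lambda(\zeta'-\Pi\zeta))$, with $g\in L^2(\mathbb R^D)$. Here $\Pi$ is the identity, except in the teacher term, where $\Pi\zeta=(\zeta_t+\zeta_u,0,\zeta_x)$. Integrating first in $\zeta'$ bounds their squared norms by $O(\lambda^{2-D})$.
- The flow matching term is the Fourier transform of the density of $\nu$, which lies in $L^2(\mathbb R^{D-1})$. It is evaluated at $\lambda$ times a nondegenerate Gaussian vector, so its squared norm is $O(\lambda^{1-D})$.

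Also,
$$\mathsf T_2-\mathsf T_2^*=\lambda^2\sum_{i,j}(\zeta_i\zeta_j'-\zeta_i'\zeta_j)\,\hat G_{ij}\big(\lambda(\zeta'-\zeta)\big)\,I_d ,$$
where the subscripts denote coordinates. The coefficients vanish at $\zeta'=\zeta$, so (11) applies with limit zero. Altogether,
$$\|\mathsf T-\mathsf T_2\|+\|\mathsf T-\mathsf T^*\|=o(\lambda^{2-D/2}). \tag{12}$$

*Step 3 (a positive test kernel).* By (2), choose a cube $U\Subset\Omega$ and a continuous bump $\chi$ near $\zeta_0$ such that $\sigma<0$ on $U\times\operatorname{supp}\chi$. Set
$$\mathsf P(\zeta',\zeta)=\chi(\zeta')\chi(\zeta)\,\widehat{1_U}\big(\lambda(\zeta'-\zeta)\big)\,I_d .$$
This is a Gram kernel, so it is positive semidefinite. By (11), $\|\mathsf P\|=O(\lambda^{-D/2})$ and
$$\lambda^{D-2}\langle\mathsf T_2,\mathsf P\rangle\ \longrightarrow\ d\,(2\pi)^D\int\chi(\zeta)^2\mathcal N(\zeta)^2\int_U\rho(z)\,\sigma(z,\zeta)\,dz\,d\zeta\ <\ 0 .$$
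Combining this with (12), every sufficiently large $\lambda$ satisfies
$$\operatorname{Re}\langle\mathsf T,\mathsf P\rangle<-\tfrac12\|\mathsf T-\mathsf T^*\|\,\|\mathsf P\|. \tag{13}$$

*Step 4 (finite $m$).* Fix such a $\lambda$, and let $P_m$ have blocks $(2m)^{-1}\mathsf P(\zeta',\zeta)$. Almost surely, the empirical measure of $\{\pm\zeta_j\}_{j\le m}$ converges to $\mathcal N$ weakly and in all moments. Hence $\operatorname{tr}(T_mP_m)$, $\|T_m-T_m^*\|_F$ and $\|P_m\|_F$ converge to their counterparts in (13). By Lemma 4, $T_m$ has an eigenvalue with negative real part for all large $m$.

*Step 5 (dynamics).* The features are almost surely linearly independent in $L^2(\mu)$, so $\|f_\theta-\bar f\|_\mu\ge c|\theta|$.

In case (a), equation (10) shows that $|\dot\theta_\tau|$ grows exponentially outside a proper affine subspace. Both claims follow, since $|\dot\theta|\le C\mathcal E^{1/2}$ and $|\dot\theta|\le C(1+|\theta|)$.

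In case (b), the Jacobian at zero has an eigenvalue with positive real part. By the center-stable manifold theorem [17, Theorem III.7], all forward orbits that stay in a small neighborhood of zero lie in a $C^1$ submanifold of positive codimension. Any orbit converging to zero reaches this submanifold at an integer time. The time-$n$ maps of the flow are diffeomorphisms on their domains, so the initial points of such orbits lie in a countable union of null sets. ∎
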